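# Supervised autoencoders: A short proof of uniform stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Stability is a standard route to generalization guarantees, and it is usually obtained by penalizing a norm. Le, Patterson and White showed that, for a linear supervised auto-encoder, the reconstruction error can take the place of this penalty. Their proof compares the Bregman divergences of five functions. In this work, we prove their theorem, with the same assumptions and constants, using no divergences. We move the two optimal models a small step towards each other, a device due to Bousquet and Elisseeff, and the main part of the proof becomes one chain of four inequalities. The argument needs no auxiliary lemmas. It also covers non-differentiable primary losses and optima on the boundary of the parameter set.

## 1 Introduction

A learning algorithm is stable if replacing one training sample has little effect on its loss. Stability yields generalization bounds [1], and it is classically obtained from a strongly convex regularizer or objective [1, 2].

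Additional tasks offer another source of stability [3, 4]. Liu et al. [4] showed that auxiliary tasks stabilize a shared parameter when a subset of their feature vectors approximately represents all others. Le, Patterson and White [5] adapted this idea to the *supervised auto-encoder* (SAE), whose auxiliary task is to reconstruct the input. Their main theorem bounds the instability of a linear SAE by $O(1/t)$ for $t$ samples. Jarrett and van der Schaar [6] later gave an analogous result for auto-encoders that reconstruct the targets, building on the arguments of [4, 5].

In this work, we give a simpler proof of the main theorem of [5]. To our knowledge, the original proof has not been simplified before. We observe that its key hypothesis, Assumption 6 below, is stated in exactly the finite differences that optimality controls. The original proof translates both the hypothesis and optimality into Bregman divergences and compares them there. We compare them directly.

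The finite differences are those of Bousquet and Elisseeff [1, Lemma 20]. The opening Cauchy–Schwarz estimate and the closing quadratic inequality are retained from [5]. Our contribution is to replace what lies between these two short steps, which is most of the original proof. Every step is proved here, and no result from these papers is invoked.

## 2 Supervised autoencoders and optimal forward models

A linear SAE maps an input $\mathbf x\in\mathbb R^d$ to a representation $\mathbf{Fx}\in\mathbb R^k$. It predicts the primary target $\mathbf y_p$ by $\mathbf W_p\mathbf{Fx}$ and the auxiliary target $\mathbf y_r$ by $\mathbf W_r\mathbf{Fx}$. Reconstruction is the case $\mathbf y_r=\mathbf x$. On $t$ samples, the objective for a forward model $\mathbf G\in\mathbb R^{k\times d}$ is

$$L(\mathbf G)=\frac1t\sum_{i=1}^t\Big[L_p(\mathbf W_p\mathbf G\mathbf x_i,\mathbf y_{p,i})+L_r(\mathbf W_r\mathbf G\mathbf x_i,\mathbf y_{r,i})\Big].$$

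Let $L_m$ be this objective after sample $m$ is replaced by a new sample $(\mathbf x'_m,\mathbf y'_m)$. Let $\mathbf F$ and $\mathbf F_m$ minimize $L$ and $L_m$, respectively, over

$$\mathcal F=\{\mathbf G:\|\mathbf G\|_F\le B_{\mathbf F}\}.$$

We write $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|$ for the Euclidean norm.

As in [5], the output weights $\mathbf W_p,\mathbf W_r$ are held fixed, and both losses are convex in the prediction. Convexity of $L_p$ is not a numbered assumption in [5], but it is stated in the caption of Figure 1 there and used in the proof. Appendix B shows that the theorem is false without it.

## 3 Uniform stability for SAE

In this section, we state the theorem and its assumptions. We first explain how our route differs from two other strategies.

The first strategy is the usual stability argument for strongly convex objectives [2]. It does not apply as it stands, because $L$ need not be strongly convex: $\mathbf W_r$ may have a nullspace, and the inputs need not span $\mathbb R^d$.

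The second is that of [5]. It introduces Bregman divergences for $L$, $L_m$, two partial reconstruction errors $N$ and $N_b$, and $L-N$. It establishes three comparisons between them, one by converting Assumption 6 into a statement about gradients. It then uses $\nabla L(\mathbf F)=\nabla L_m(\mathbf F_m)=\mathbf 0$ to convert the divergences back into loss values. As written, this requires a differentiable primary loss and stationary optima.

We instead work with loss values until the objectives $L$ and $L_m$ have been eliminated. Optimality is used only to say that a feasible point is no better than a minimizer. The only derivative we need is the one that appears in Assumption 3.

**Primary Result**

The following are the six assumptions of [5], in the same order. The first four concern bounds and the growth of the losses.

**Assumption 1.** *The data satisfy $\|\mathbf x\|\le B_{\mathbf x}$ and $\|\mathbf y_p\|\le B_{\mathbf y}$. The weights satisfy $\|\mathbf W_p\|_F\le B_{\mathbf W_p}$ and $\|\mathbf W_r\|_F\le B_{\mathbf W_r}$, and forward models lie in $\mathcal F$.*

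**Assumption 2.** *For all possible predictions $\hat{\mathbf y},\hat{\mathbf y}'$,*

$$|L_r(\hat{\mathbf y},\mathbf y)-L_r(\hat{\mathbf y}',\mathbf y)|\le\sigma_r\|\hat{\mathbf y}-\hat{\mathbf y}'\|.$$

**Assumption 3.** *The loss $L_r(\cdot,\mathbf y)$ is differentiable and, for some $c>0$,*

$$\langle\hat{\mathbf y}-\hat{\mathbf y}',\nabla L_r(\hat{\mathbf y},\mathbf y)-\nabla L_r(\hat{\mathbf y}',\mathbf y)\rangle\ge c\|\hat{\mathbf y}-\hat{\mathbf y}'\|^2.$$

**Assumption 4.** *There is $\sigma_p>0$ such that all $\mathbf G,\mathbf G'\in\mathcal F$ satisfy*

$$|L_p(\mathbf W_p\mathbf G\mathbf x,\mathbf y_p)-L_p(\mathbf W_p\mathbf G'\mathbf x,\mathbf y_p)|\le\sigma_p\|\mathbf W_r(\mathbf G-\mathbf G')\mathbf x\|.$$

The last two concern a set of representative points $\mathbf b_1,\dots,\mathbf b_n$. Call a vector $\mathbf v$ *representable* if

$$\mathbf v=\sum_{j=1}^n\lambda_j\mathbf b_j+\eta,\qquad \sum_{j=1}^n\lambda_j^2\le r,\qquad\|\eta\|\le\frac\epsilon t.$$

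**Assumption 5.** *The training inputs contain points $\mathbf b_1,\dots,\mathbf b_n$ for which, with high probability, any sampled feature vector is representable.*

The reconstruction errors on the unchanged samples and on the representative points are

$$N(\mathbf G)=\frac1t\sum_{i\ne m}L_r(\mathbf W_r\mathbf G\mathbf x_i,\mathbf y_{r,i}),\qquad N_b(\mathbf G)=\frac1n\sum_{j=1}^nL_r(\mathbf W_r\mathbf G\mathbf b_j,\mathbf y_{r,b_j}).$$

For $0<\alpha<1$, move each optimum a fraction $\alpha$ of the way to the other:

$$\mathbf F^\alpha=(1-\alpha)\mathbf F+\alpha\mathbf F_m,\qquad \mathbf F_m^\alpha=(1-\alpha)\mathbf F_m+\alpha\mathbf F.$$

Both points lie in the convex set $\mathcal F$. Write the total decrease of a function $f$ under this move as

$$\Delta_\alpha f=\big[f(\mathbf F)-f(\mathbf F^\alpha)\big]+\big[f(\mathbf F_m)-f(\mathbf F_m^\alpha)\big].$$

In this notation, the last assumption of [5] reads as follows.

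**Assumption 6.** *There is $a>0$ such that, for any two datasets differing in sample $m$, we have $\Delta_\alpha N_b\le a\,\Delta_\alpha N$ for all small $\alpha>0$.*

**Theorem 1** (Le, Patterson and White [5]). *Under Assumptions 1–6, a random sample $(\mathbf x,\mathbf y)$ satisfies, with high probability,*

$$\begin{aligned}&|L_p(\mathbf W_p\mathbf F_m\mathbf x,\mathbf y)-L_p(\mathbf W_p\mathbf F\mathbf x,\mathbf y)|\\&\qquad\le\frac{a(\sigma_r+\sigma_p)n\sigma_p}{ct}\left(r+\sqrt{r^2+\frac{4\epsilon cB_{\mathbf W_r}B_{\mathbf F}r}{a(\sigma_r+\sigma_p)n}}\right)+\frac{2\epsilon\sigma_pB_{\mathbf W_r}B_{\mathbf F}}{t}.\end{aligned}\tag{1}$$

*More precisely, (1) holds whenever $\mathbf x$, $\mathbf x_m$ and $\mathbf x'_m$ are representable.*

The complete proof is in Appendix A.

**Remark:** Probability enters only through these three vectors, the same three to which [5] applies Assumption 5. If each fails to be representable with probability at most $\rho$, then (1) holds with probability at least $1-3\rho$. If Assumption 5 is read as one event on which all feature vectors are representable, then on that event (1) holds for all $(\mathbf x,\mathbf y)$ at once.

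## 4 Conclusion

We gave a direct proof of the stability bound for linear supervised auto-encoders, with its original constants. Moving the two optima towards each other decreases the reconstruction error at a rate quadratic in their separation. By optimality, this gain must be offset by the exchanged samples, whose effect is linear in the separation and has weight $1/t$. Comparing the two gives the theorem.

## References

[1] O. Bousquet and A. Elisseeff. Stability and generalization. *Journal of Machine Learning Research*, 2:499–526, 2002.

[2] S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan. Learnability, stability and uniform convergence. *Journal of Machine Learning Research*, 11:2635–2670, 2010.

[3] Y. Zhang. Multi-task learning and algorithmic stability. In *AAAI Conference on Artificial Intelligence*, 2015.

[4] T. Liu, D. Tao, M. Song and S. J. Maybank. Algorithm-dependent generalization bounds for multi-task learning. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 39(2):227–241, 2017.

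[5] L. Le, A. Patterson and M. White. Supervised autoencoders: Improving generalization performance with unsupervised regularizers. In *Advances in Neural Information Processing Systems 31*, pages 107–117, 2018.

[6] D. Jarrett and M. van der Schaar. Target-embedding autoencoders for supervised representation learning. In *International Conference on Learning Representations*, 2020. arXiv:2001.08345.

## A Proof of Main Theorem

**Proof of Theorem 1:** Set

$$\mathbf D=\mathbf W_r(\mathbf F_m-\mathbf F),\qquad u=\Big(r\sum_{j=1}^n\|\mathbf D\mathbf b_j\|^2\Big)^{1/2},\qquad\delta=\frac{2\epsilon B_{\mathbf W_r}B_{\mathbf F}}t,\qquad K=\frac{a(\sigma_r+\sigma_p)nr}{ct}.$$

By Cauchy–Schwarz and $\|\mathbf D\|_F\le2B_{\mathbf W_r}B_{\mathbf F}$, every representable $\mathbf v$ satisfies

$$\|\mathbf D\mathbf v\|\le\sum_j|\lambda_j|\,\|\mathbf D\mathbf b_j\|+\|\mathbf D\eta\|\le u+\delta.\tag{2}$$

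**Part 1: Moving the optima towards each other.** For small $\alpha>0$,

$$\frac{\Delta_\alpha N_b}{a}\;\le\;\Delta_\alpha N\;\le\;\Delta_\alpha L\;\le\;(L-L_m)(\mathbf F_m)-(L-L_m)(\mathbf F_m^\alpha)\;\le\;\frac{2\alpha(\sigma_r+\sigma_p)}t\,(u+\delta).\tag{3}$$

The four inequalities hold for the following reasons.

1. The first is Assumption 6.
2. The function $f=L-N$ is a sum of convex losses, so $f(\mathbf F^\alpha)+f(\mathbf F_m^\alpha)\le f(\mathbf F)+f(\mathbf F_m)$.
3. By optimality, $L(\mathbf F)\le L(\mathbf F^\alpha)$ and $L_m(\mathbf F_m)\le L_m(\mathbf F_m^\alpha)$.
4. The function $t(L-L_m)$ is the loss on the old sample minus the loss on the new one. Since $\mathbf W_r(\mathbf F_m-\mathbf F_m^\alpha)=\alpha\mathbf D$, Assumptions 2 and 4 bound the changes in these losses by $\alpha(\sigma_r+\sigma_p)\|\mathbf D\mathbf v\|$, for $\mathbf v=\mathbf x_m$ and $\mathbf v=\mathbf x'_m$. Now apply (2).

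**Part 2: Solving for $u$.** By the definition of the derivative and Assumption 3,

$$\lim_{\alpha\downarrow0}\frac{\Delta_\alpha N_b}\alpha=\frac1n\sum_j\big\langle\mathbf D\mathbf b_j,\ \nabla L_r(\mathbf W_r\mathbf F_m\mathbf b_j,\mathbf y_{r,b_j})-\nabla L_r(\mathbf W_r\mathbf F\mathbf b_j,\mathbf y_{r,b_j})\big\rangle\ge\frac cn\sum_j\|\mathbf D\mathbf b_j\|^2.$$

Multiplying (3) by $anr/(c\alpha)$ and letting $\alpha\downarrow0$ therefore gives $u^2\le2K(u+\delta)$, so $u\le K+\sqrt{K^2+2K\delta}$. By Assumption 4 and (2),

$$|L_p(\mathbf W_p\mathbf F_m\mathbf x,\mathbf y)-L_p(\mathbf W_p\mathbf F\mathbf x,\mathbf y)|\le\sigma_p(u+\delta)\le\sigma_p\Big(K+\sqrt{K^2+2K\delta}+\delta\Big).$$

Substituting $K$ and $\delta$ gives exactly (1). ∎

## B An example showing that convexity is needed

This appendix is not used in the proof. It shows that the standing convexity hypothesis cannot be omitted from Theorem 1.

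Take $d=2$, $k=1$, $B_{\mathbf F}=1$, $\mathbf W_p=1$ and $\mathbf W_r=(1,0)^\top$. Let every input be $\mathbf x=(1,0)^\top$, and let the labels be independent and uniform on $[-1,1]$. A forward model $\mathbf G$ matters only through $z=\mathbf G\mathbf x\in[-1,1]$. Use the squared reconstruction error, which equals $(z-1)^2$, and the nonconvex primary loss

$$L_p(z,y)=\tfrac14z^4-yz-(z-1)^2+5.$$

Assumptions 1–5 hold with $\sigma_r=4$, $c=2$, $\sigma_p=6$, $n=r=1$ and $\epsilon=0$. For $t\ge2$, Assumption 6 holds with $a=2$, because $N=\frac{t-1}tN_b$ is convex. The right side of (1) is thus $O(1/t)$.

The objective is $z^4/4-\bar yz+5$, where $\bar y$ is the mean label, so its minimizer is $z=\bar y^{1/3}$. The minimizer $z_m$ after replacement satisfies $z_m^3-z^3=(y'_m-y_m)/t$. With probability tending to one, we have $|y'_m-y_m|\ge t^{-1/8}$ and, by Chebyshev's inequality, $|z|,|z_m|\le t^{-1/8}$. On this event,

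$$|z_m-z|=\frac{|y'_m-y_m|}{t\,(z^2+zz_m+z_m^2)}\ge\tfrac13t^{-7/8}.$$

For $|z|\le\frac14$ and $|y|\le1$, we have $\partial_zL_p=z^3-2z+2-y\ge\frac12$. For large $t$, the primary loss therefore changes by at least $t^{-7/8}/6$ at every test label. Hence (1) fails with probability tending to one.
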